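\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Remark}{Remark}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\gs}{\gamma_{\mathrm{s}}}
\newcommand{\gd}{\gamma_{\mathrm{d}}}

\title{\LARGE \bf The price of a static tube gain\\ in constraint tightening MPC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tube model predictive control (MPC) tightens the constraints by an amount that depends on a static feedback gain. The tightening can be reduced by using an optimized disturbance feedback instead. The worst-case size of this reduction is determined up to a logarithmic factor, for linear systems with $n$ states, a symmetric disturbance set and bounded symmetric polytopic constraints. Measured by the largest asymptotic relative tightening, the best static gain is at most $2n$ times worse than the best disturbance feedback, and it can be worse by a factor of order $n/\log n$. If the disturbance response settles in $N$ steps, the factor is $O(\sqrt{n\log N})$, and order $\sqrt n$ occurs with $N\le n^2$. Finally, under a stabilizability condition, one log-determinant program that does not involve the disturbance set yields a static gain with the following property. It tolerates, up to a factor $O(\sqrt n\log^{3/2}(2\tau))$, every symmetric disturbance set tolerated by any controller, linear or not, whose invariant set has recovery time $\tau$.
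\end{abstract}

\section{INTRODUCTION}

Robust model predictive control (MPC) can be implemented at the online cost of nominal MPC if the constraints are tightened offline. The tightening reserves room for a feedback law that rejects future disturbances. This law therefore determines both the region of attraction and the size of the disturbances that can be handled.

In tube MPC the law is a static gain $K$ \cite{Chisci,Mayne}. The tightening is a nonconvex function of $K$, and the gain is usually taken from a linear quadratic regulator (LQR) or an invariant ellipsoid design \cite{Limon}. Several static tubes can also be fused online \cite{Kogel}. An alternative is to use a disturbance-affine law \cite{Goulart} and to optimize it offline, which is a convex problem \cite{Parsi,Sieber,Kuwata}. Parsi, Anagnostaras, Iannelli and Smith \cite{Parsi} motivate this approach by the lack of a systematic choice of $K$, and report larger regions of attraction than with an LQR gain. Two questions remain. How much can optimized constraint tightening gain over the \emph{best} static gain? Can a static gain be chosen with a guarantee?

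The first question is also a classical one in $\ell_1$ control, because the asymptotic tightening is a peak-to-peak gain. Optimal linear state feedback for this gain can be dynamic and of arbitrarily high order \cite{DiazBobillo}, whereas static \emph{nonlinear} feedback loses nothing \cite{Shamma}. Static linear gains are optimal for the $\mathcal H_\infty$ norm \cite{KPR}, and the peak gain of a scalar system of order $n$ is at most $2n+1$ times that norm \cite{BoydDoyle}. Applying these two facts to polytopic sets incurs further losses, and does not show how large the gap can actually be. Static and dynamic gains have recently been separated for a different problem, simultaneous stabilization \cite{Zeng}.

In this paper, both questions are answered for systems with $n$ states and bounded, symmetric constraint and disturbance sets. Designs are compared through their largest asymptotic relative tightening, which is the reciprocal of the largest tolerable scaling of the disturbance set.
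\begin{itemize}
\item The worst-case ratio between the best static gain and the best disturbance feedback is at most $2n$ and at least of order $n/\log n$ (Theorems \ref{Thm:upper} and \ref{Thm:chain}). In the example, which has an $\ell_1$ bound on the input, the disturbance feedback uses only the latest disturbance.
\item Against a disturbance feedback whose response settles in $N\ge2$ steps, the ratio is at most $\sqrt{e\,n(1+\ln N)}$. Order $\sqrt n$ is reached with a single input and $N\le n^2$ (Theorems \ref{Thm:upper} and \ref{Thm:osc}).
\item A convex program selects one discounted LQR gain from the dynamics, the constraints and a time scale $\tau=2^\nu$, provided the discounted plant is stabilizable. For all disturbance sets simultaneously, this gain is within $20\sqrt n(1+\nu)^{3/2}$ of every controller whose invariant set has recovery time $\tau$ (Theorem \ref{Thm:design}). For an MPC scheme, the recovery time is at most the horizon plus the halving time of the terminal set. No static design can improve the factor $\sqrt n$.
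\end{itemize}

\paragraph*{Notation}
The Euclidean norm is denoted by $\|\cdot\|$, and $\|x\|_P^2=x^\top Px$ for $P\succcurlyeq0$. Stacked vectors and matrices are written as $(x;u)$. The integers from $a$ to $b$ are denoted by $\mathbb Z_{[a,b]}$, and expectation by $\mathbb E$. A gain $K$ is stabilizing if $A_K=A+BK$ is Schur stable.

\section{BACKGROUND}
\subsection{Problem formulation}
Consider the system
\begin{align}\label{eq:sys}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad w_k\in\W,
\end{align}
with measured state $x_k\in\mathbb R^n$ and input $u_k\in\mathbb R^{n_u}$. A disturbance input matrix is absorbed into $\W$, which need not have interior points. The pair $y_k=(x_k;u_k)$ must lie in
\begin{align*}
\Y=\{y \mid |c_i^\top y|\le1,\ i\in\mathbb Z_{[1,p]}\}.
\end{align*}
\begin{Assumption}\label{As:main}
The pair $(A,B)$ is stabilizable and $\Y$ is bounded. The set $\W\ne\{0\}$ is compact and convex, and $\W=-\W$.
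\end{Assumption}

This assumption holds throughout. The support function of $\W$ is $h(g)=\max_{w\in\W}g^\top w$.

\begin{Definition}[Response]
A response is a sequence $\Phi_j=(X_j;U_j)$, $j\ge0$, with $\sum_j\|\Phi_j\|<\infty$ and
\begin{align*}
X_0=I,\qquad X_{j+1}=AX_j+BU_j.
\end{align*}
It settles in $N$ steps if $\Phi_j=0$ for all $j\ge N$.
\end{Definition}

Under the disturbance feedback $u_k=\hat u_k+\sum_{j<k}U_jw_{k-1-j}$, the deviation of $y_k$ from its nominal value is $\sum_{j<k}\Phi_jw_{k-1-j}$. The tightening of row $i$ after $k$ steps and the \emph{tightening level} are thus
\begin{align}\label{eq:tight}
t_{k,i}=\sum_{j<k}h(\Phi_j^\top c_i),\qquad \gamma(\Phi)=\max_i\ \lim_{k\to\infty}t_{k,i}.
\end{align}
In particular,
\begin{align}\label{eq:tube}
\textstyle\sum_{j\ge0}\Phi_jw_j\in\gamma(\Phi)\Y\quad\text{whenever all } w_j\in\W .
\end{align}
The constraints tightened for the disturbance set $\alpha\W$ are nonempty at every step if and only if $\alpha\le1/\gamma(\Phi)$.

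\subsection{Existing methodologies}
Tube MPC \cite{Chisci} uses the response $\Phi^K_j=(I;K)A_K^j$ of a stabilizing gain, whose level is denoted by $\gamma(K)$. Optimized constraint tightening \cite{Parsi} chooses $U_0,\dots,U_{N-1}$ freely and continues with a terminal gain. The terminal ingredients are fixed beforehand in \cite{Parsi}. Here they are left free, as is the horizon, so that the limits of the two parameterizations are
\begin{align*}
\gs=\inf_{K\text{ stabilizing}}\gamma(K),\qquad \gd=\inf_{\Phi}\gamma(\Phi).
\end{align*}
Since $\Y$ is bounded and $\W\neq\{0\}$, it holds that $0<\gd\le\gs$. The ratio $\gs/\gd$ is the price of a static gain.

More general controllers are described by their invariant sets. A nonempty set $\mathcal S$ is robust control invariant (RCI) for $\W$ if each $x\in\mathcal S$ admits an input $u$ with $(x;u)\in\Y$ and $Ax+Bu+\W\subseteq\mathcal S$.

\begin{Definition}[Recovery time]\label{Def:rec}
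Let $\mathcal R_\tau$ be the set of initial states from which some disturbance-free trajectory satisfies $y_k\in2^{-\lfloor k/\tau\rfloor}\Y$ for all $k\ge0$. A set has recovery time $\tau$ if it is contained in $\mathcal R_\tau$.
\end{Definition}

The sets $\mathcal R_\tau$ are convex, symmetric and increasing in $\tau$. The feasible set of a recursively feasible robust MPC problem is RCI. Suppose that the disturbance-free predictions reach, after $N$ steps, a set $\mathcal X_T$ that is admissible and invariant under a gain $K_f$, and that $A_{K_f}^{N_f}\mathcal X_T\subseteq\frac12\mathcal X_T$. Then the feasible set has recovery time $N+N_f$, however the control policy is parameterized.

\section{Static approximation of disturbance feedback}
In this section, a static gain is extracted from a given response. The state is explained by a fictitious disturbance history of least weighted energy, and the disturbance feedback is applied to that history. This is a version of the principle that static gains suffice for $\mathcal H_\infty$ state feedback \cite{KPR}. The weights are built from the tightening itself, which avoids any loss from replacing $\W$ and $\Y$ by fixed ellipsoids. The constraints are balanced by the fixed point argument used for market equilibria \cite{Gale}.

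\subsection{Construction of the gain}
\begin{Proposition}\label{Prop:static}
Let $\Phi$ be a response and $\eta>\gamma(\Phi)$. There exist a stabilizing gain $K$ and a matrix $H\succ0$ such that $\|w\|_H^2\le\eta$ on $\W$ and, for every $i$,
\begin{align}\label{eq:dirichlet}
\textstyle\sum_{j\ge0}(j+1)\,\|(\Phi_j^K)^\top c_i\|_{H^{-1}}^2\le n\eta .
\end{align}
\end{Proposition}
\begin{proof}
\emph{Weights.} Put $\delta_{ij}=h(\Phi_j^\top c_i)+\epsilon\|\Phi_j^\top c_i\|$, with $\epsilon>0$ so small that $\sum_j\delta_{ij}+2\epsilon\max_{w\in\W}\|w\|^2\le\eta$ for all $i$. For $\lambda$ in the unit simplex of $\mathbb R^p$, define
\begin{align*}
Q_j=\sum_i\frac{\lambda_i}{\delta_{ij}}\Phi_j^\top c_ic_i^\top\Phi_j ,
\end{align*}
omitting terms with $\delta_{ij}=0$. Each $\|Q_j\|$ is at most $\max_i\|\Phi_j^\top c_i\|/\epsilon$, so this sequence is summable. Let
\begin{align*}
H_0=2\epsilon I+\sum_{l\ge0}Q_l,\qquad H_j=\epsilon I+\sum_{l\ge j}Q_l\quad(j\ge1),
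\end{align*}
and $H=H_0$. For $w\in\W$, it holds that $\|w\|_{Q_j}^2\le\sum_i\lambda_i\delta_{ij}$, and hence $\|w\|_H^2\le\eta$. For any square summable sequence $e=(e_j)$, the Cauchy--Schwarz inequality gives
\begin{align}\label{eq:CS}
\textstyle\sum_i\lambda_i\big(c_i^\top\sum_j\Phi_je_j\big)^2\le\eta\sum_j\|e_j\|_{Q_j}^2 .
\end{align}

\emph{Gain.} Define
\begin{align*}
P=\Big(\sum_jX_jH_j^{-1}X_j^\top\Big)^{-1},\qquad K=\sum_jU_jH_j^{-1}X_j^\top P.
\end{align*}
The inverse exists because $X_0=I$. By least squares, $\|x\|_P^2$ is the minimum of $\sum_j\|e_j\|_{H_j}^2$ subject to $\sum_jX_je_j=x$. The minimizer is $e_j=H_j^{-1}X_j^\top Px$, and it satisfies $\sum_j\Phi_je_j=(x;Kx)$. The shifted sequence $(w,e_0,e_1,\dots)$ is therefore feasible for the state $A_Kx+w$. Consequently, for all $x,w\in\mathbb R^n$,
\begin{align}\label{eq:diss}
\|A_Kx+w\|_P^2&\le\|w\|_H^2+\textstyle\sum_j\|e_j\|^2_{H_{j+1}}\\
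&=\|w\|_H^2+\|x\|_P^2-\epsilon\|e_0\|^2-\textstyle\sum_j\|e_j\|_{Q_j}^2.\nonumber
\end{align}

Three consequences of \eqref{eq:diss} are used. First, $e_0\ne0$ for $x\ne0$, so $K$ is stabilizing. Second, let $P_i=\sum_j(\Phi_j^K)^\top c_ic_i^\top\Phi_j^K$. Summing \eqref{eq:diss} along a disturbance-free trajectory and using \eqref{eq:CS} gives $\sum_i\lambda_iP_i\preccurlyeq\eta P$. Thus $g_i(\lambda)=\tr(P_iP^{-1})$ satisfies
\begin{align}\label{eq:walras}
\textstyle\sum_i\lambda_ig_i(\lambda)\le n\eta .
\end{align}
Third, the matrix $P^{1/2}[A_KP^{-1/2}\ \ H^{-1/2}]$ is a contraction. Its transpose is a contraction as well, which means $A_KP^{-1}A_K^\top+H^{-1}\preccurlyeq P^{-1}$. It follows that $\sum_lA_K^lH^{-1}(A_K^l)^\top\preccurlyeq P^{-1}$. Since $\Phi^K_{j+l}=\Phi^K_jA_K^l$, the left side of \eqref{eq:dirichlet} is at most $g_i(\lambda)$.

\emph{Choice of $\lambda$.} The series defining $P$ and $K$ converge uniformly in $\lambda$, and $P_i$ solves a Lyapunov equation with a stable matrix. Hence each $g_i$ is continuous. Let $s_i=\max\{g_i(\lambda)-n\eta,0\}$ and $s=\sum_is_i$. By Brouwer's theorem, the map $\lambda_i\mapsto(\lambda_i+s_i)/(1+s)$ has a fixed point in the simplex, at which $s\lambda_i=s_i$. If $s>0$, then $g_i>n\eta$ whenever $\lambda_i>0$, contradicting \eqref{eq:walras}. Therefore $g_i\le n\eta$ for all $i$.
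\end{proof}

\subsection{Bounds on the tightening}
\begin{Theorem}[Upper bounds]\label{Thm:upper}
Under Assumption \ref{As:main},
\begin{align}\label{eq:2n}
\gs\le2n\,\gd .
\end{align}
Moreover, if a response $\Phi$ settles in $N\ge2$ steps, then
\begin{align}\label{eq:sqrt}
\gs\le\sqrt{e\,n(1+\ln N)}\ \gamma(\Phi).
\end{align}
\end{Theorem}
\begin{proof}
Take $K$ and $H$ from Proposition \ref{Prop:static}, fix $i$, and put $r_j=H^{-1/2}(\Phi_j^K)^\top c_i$. Then $h((\Phi_j^K)^\top c_i)\le\sqrt\eta\,\|r_j\|$.

For \eqref{eq:2n}, the Hankel argument of \cite{BoydDoyle} is applied. The infinite matrix $\mathcal H$ with blocks $\mathcal H_{jl}=r_{j+l}^\top$ has rank at most $n$. Its squared Frobenius norm is at most $n\eta$ by \eqref{eq:dirichlet}, so its nuclear norm is at most $n\sqrt\eta$. The blocks $\mathcal H_{jj}$ lie in distinct rows and block columns, so the sum of their norms is at most the nuclear norm. The same holds for the blocks $\mathcal H_{j+1,j}$. These two families contain every $r_j$, whence $\sum_j\|r_j\|\le2n\sqrt\eta$ and $\gamma(K)\le2n\eta$. Taking the infimum over $\eta$ and $\Phi$ gives \eqref{eq:2n}.

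For \eqref{eq:sqrt}, let $\rho=\sqrt{1-1/N}$. The sequence $\rho^{-j}\Phi_j$ is a response of $(A/\rho,B/\rho)$, with level at most $\rho^{1-N}\gamma(\Phi)\le\sqrt e\,\gamma(\Phi)$. Apply Proposition \ref{Prop:static} to it with $\eta>\sqrt e\,\gamma(\Phi)$, and define $r_j$ for this scaled system. The resulting gain also stabilizes $(A,B)$, and its $j$th response matrix for $(A,B)$ is $\rho^j$ times the scaled one. The asymptotic tightening of row $i$ is thus at most
\begin{align*}
\sqrt\eta\sum_j\rho^j\|r_j\|\le\eta\sqrt n\Big(\sum_j\frac{\rho^{2j}}{j+1}\Big)^{1/2}.
\end{align*}
The last sum equals $\frac N{N-1}\ln N\le1+\ln N$. Letting $\eta$ decrease to $\sqrt e\,\gamma(\Phi)$ completes the proof.
\end{proof}

\begin{Remark}
Since $\W=-\W$, the rows $c_i$ and $-c_i$ have the same tightening. Theorem \ref{Thm:upper} therefore also holds for a nonsymmetric bounded polytope $\{y\mid c_i^\top y\le1,\ i\in\mathbb Z_{[1,p]}\}$.
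\end{Remark}

\section{Robust MPC controller}
The gain of the previous section depends on a disturbance feedback and on a fixed point. A gain that requires only one convex program is now presented. It is then compared with all controllers of a given recovery time, and used in a receding horizon scheme.

\subsection{Offline optimization}
Fix $\tau=2^\nu$ with an integer $\nu\ge0$, and let
\begin{align*}
\rho=2^{-1/(2\tau)},\qquad D=[A\ \ B]/\rho,\qquad E=[I\ \ 0].
\end{align*}
\begin{Assumption}\label{As:rho}
The pair $(A/\rho,B/\rho)$ is stabilizable.
\end{Assumption}

This holds for every controllable plant. The gain is computed from
\begin{subequations}\label{eq:SDP}
\begin{align}
\max_{Z\succcurlyeq0}\quad&\log\det\big(EZE^\top-DZD^\top\big)\\
\text{s.t.}\quad&c_i^\top Zc_i\le1,\quad i\in\mathbb Z_{[1,p]},
\end{align}
\end{subequations}
where the argument of the determinant must be positive definite. With an optimizer $Z$ partitioned according to $(x;u)$, set
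\begin{align*}
K_\tau=Z_{ux}Z_{xx}^{-1},\qquad\hat A=(A+BK_\tau)/\rho .
\end{align*}
Problem \eqref{eq:SDP} seeks the Gaussian white noise of largest entropy for which the scaled system
\begin{align}\label{eq:scaled}
x_{k+1}=Dy_k+w_k
\end{align}
can be operated with at most unit variance in each constraint. It combines output covariance constraints \cite{Zhu} with the determinant criterion of optimal design \cite{Kiefer}. The set $\W$ does not appear in it.

\begin{Proposition}\label{Prop:KKT}
Under Assumptions \ref{As:main} and \ref{As:rho}, \eqref{eq:SDP} has an optimizer. For every optimizer, $\hat A$ is Schur stable, and there exist $P\succ0$, $\Lambda\succcurlyeq0$ and $R\succcurlyeq0$ with the following properties.
\begin{enumerate}
\item[(a)] For all $y=(x;u)$,
\begin{align}\label{eq:identity}
\|y\|_\Lambda^2+\|Dy\|_P^2=\|x\|_P^2+\|u-K_\tau x\|_R^2 .
\end{align}
\item[(b)] $\|y\|_\Lambda^2\le n$ on $\Y$, and $\|x\|_P^2\le4n\tau$ on $\mathcal R_\tau$.
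\item[(c)] For each $i$, the numbers $\alpha_j=\|(\hat A^j)^\top(I;K_\tau)^\top c_i\|_{P^{-1}}$ are nonincreasing, and $\sum_{j\ge0}\alpha_j^2\le1$.
\end{enumerate}
\end{Proposition}
\begin{proof}
The vectors $c_i$ span $\mathbb R^{n+n_u}$, so the feasible set is bounded. Take the stationary covariance of $y_k$ in \eqref{eq:scaled} under a stabilizing gain and unit white noise, add a small multiple of $I$, and scale down. This point is strictly feasible. Hence the maximum is attained, and Karush--Kuhn--Tucker multipliers $\lambda_i\ge0$ exist. With
\begin{align*}
P=(EZE^\top-DZD^\top)^{-1},\qquad\Lambda=\textstyle\sum_i\lambda_ic_ic_i^\top,
\end{align*}
the optimality conditions are
\begin{align*}
\Xi:=\Lambda+D^\top PD-E^\top PE\succcurlyeq0,\qquad\Xi Z=0,
\end{align*}
and $\lambda_i(c_i^\top Zc_i-1)=0$.

Note that $Z_{xx}\succcurlyeq P^{-1}\succ0$ and $(I;K_\tau)=ZE^\top Z_{xx}^{-1}$. Thus $\Xi(I;K_\tau)=0$, which gives (a) with $R=\Xi_{uu}$.

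The equality $\tr(\Xi Z)=0$ reads $\sum_i\lambda_i=n$, which is the first part of (b). For $x\in\mathcal R_\tau$, let $y_k$ be as in Definition \ref{Def:rec}. Then $\rho^{-k}y_k$ is a disturbance-free trajectory of \eqref{eq:scaled} that tends to zero. Summing \eqref{eq:identity} along it yields
\begin{align*}
\|x\|_P^2\le\sum_k\rho^{-2k}\|y_k\|_\Lambda^2\le n\tau\sum_{j\ge0}2^{j+1}4^{-j}=4n\tau .
\end{align*}

Finally, a Schur complement shows $Z\succcurlyeq(I;K_\tau)Z_{xx}(I;K_\tau)^\top$, and so $Z_{xx}\succcurlyeq P^{-1}+\hat AZ_{xx}\hat A^\top$. Therefore $\hat A$ is Schur stable and $\sum_j\hat A^jP^{-1}(\hat A^j)^\top\preccurlyeq Z_{xx}$. It follows that $\sum_j\alpha_j^2\le c_i^\top Zc_i\le1$. By \eqref{eq:identity}, $\hat A$ is a contraction for $\|\cdot\|_P$. Hence $\hat A^\top$ is a contraction for $\|\cdot\|_{P^{-1}}$, and $\alpha_j$ is nonincreasing.
\end{proof}

\subsection{Comparison with arbitrary controllers}
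The comparison has two steps. First, an arbitrary robust controller is shown to imply that each burst of disturbances can be rejected with an energy proportional to its length. Then, the state reached under $K_\tau$ is bounded. For a trajectory of \eqref{eq:scaled}, define the energy
\begin{align*}
J_\ell=\textstyle\sum_{k<\ell}\|y_k\|_\Lambda^2+\|x_\ell\|_P^2 .
\end{align*}

\begin{Proposition}\label{Prop:energy}
Let Assumptions \ref{As:main} and \ref{As:rho} hold, and let $\W$ admit an RCI set with recovery time $\tau$. For any $\ell\in\mathbb Z_{[1,\tau]}$ and $w_0,\dots,w_{\ell-1}\in\W$, system \eqref{eq:scaled} has a trajectory with these disturbances such that $y_0=0$ and $J_\ell\le25n\ell$.
\end{Proposition}
\begin{proof}
Let $\mathcal S$ be the RCI set. The convex hull of $\mathcal S\cup-\mathcal S$ is again RCI and contained in $\mathcal R_\tau$, so it can be assumed that $0\in\mathcal S$. Fix a state feedback that keeps the state in $\mathcal S$ and $y$ in $\Y$.

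Let $M=10\tau$, and let $\sigma_0,\dots,\sigma_{M-1}$ be independent uniform signs. Start \eqref{eq:sys} at the origin under this feedback. Apply the disturbance $\sigma_a\rho^{k+1}w_k\in\W$ at time $a\ell+k$, for $a<M$ and $k<\ell$, and no disturbance afterwards. Define
\begin{align*}
y^a_k=(x_k^a;u_k^a)=\mathbb E[\sigma_a\,y_{a\ell+k}].
\end{align*}
By causality, $y_0^a=0$. By linearity of the plant, $y^a$ is a trajectory of \eqref{eq:sys} with disturbance $\rho^{k+1}w_k$ for $k<\ell$ and zero afterwards.

At every time $t$, Bessel's inequality and Proposition \ref{Prop:KKT}(b) give
\begin{align*}
\sum_a\|\mathbb E[\sigma_ay_t]\|_\Lambda^2\le n,\qquad\sum_a\|\mathbb E[\sigma_ax_t]\|_P^2\le4n\tau .
\end{align*}
Sum these bounds over $t<M\ell+2\tau$. It follows that the average of
\begin{align*}
\textstyle\sum_{k<s}\|y_k^a\|_\Lambda^2+\|x_s^a\|_P^2
\end{align*}
over $a<M$ and $s\in\mathbb Z_{[\tau,2\tau-1]}$ is at most $5n(\ell+2\tau/M)\le6n\ell$. Choose a pair $(a,s)$ that does not exceed the average. Then $\rho^{-k}y_k^a$ is a trajectory of \eqref{eq:scaled} with the required disturbances. It has $J_s\le24n\ell$, because $\rho^{-2k}\le4$ for $k\le2\tau$. No disturbance acts from time $\ell$ onwards, so \eqref{eq:identity} gives $J_\ell\le J_s$.
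\end{proof}

The trajectory in Proposition \ref{Prop:energy} depends on the whole burst. The next result removes this anticipation at a logarithmic cost, using the dyadic decomposition familiar from the Rademacher--Menshov inequality.

\begin{Proposition}\label{Prop:dyadic}
Under the hypotheses of Proposition \ref{Prop:energy}, let $\ell=2^\mu\le\tau$ and $w_0,\dots,w_{\ell-1}\in\W$. Then
\begin{align*}
\big\|\textstyle\sum_{s<\ell}\hat A^{\ell-1-s}w_s\big\|_P\le5(1+\mu)\sqrt{n\ell}.
\end{align*}
\end{Proposition}
\begin{proof}
Equip the tuples $(y_0,\dots,y_{\ell-1},x_\ell)$ with the seminorm $\|\cdot\|_J=\sqrt{J_\ell}$, and factor out its null space to obtain a Euclidean space. Consider trajectories of \eqref{eq:scaled} with $y_0=0$ and $u_k=K_\tau x_k+v_k$. They depend linearly on the disturbances and on $v_1,\dots,v_{\ell-1}$. Let $e_s$ be the trajectory produced by $w_s$ alone. Let $\mathcal M_s$ be the subspace produced by $v_{s+1}$ alone, with $\mathcal M_{\ell-1}=\{0\}$.

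If only $w_s$ and the $v_k$ with $k>s$ are nonzero, summing \eqref{eq:identity} gives
\begin{align*}
J_\ell=\|w_s\|_P^2+\textstyle\sum_{k>s}\|v_k\|_R^2 .
\end{align*}
There are no cross terms. Hence the subspaces $\mathcal M_s$ are mutually orthogonal, and $e_s\perp\mathcal M_k$ for $k\ge s$.

For an interval $\mathcal I$, let $e_{\mathcal I}=\sum_{s\in\mathcal I}e_s$, let $\Pi_{\mathcal I}$ be the orthogonal projection onto $\bigoplus_{s\in\mathcal I}\mathcal M_s$, and put $r_{\mathcal I}=e_{\mathcal I}-\Pi_{\mathcal I}e_{\mathcal I}$. Apply Proposition \ref{Prop:energy} to $(w_s)_{s\in\mathcal I}$, delay the resulting trajectory to the start of $\mathcal I$, and continue it with $u=K_\tau x$. By \eqref{eq:identity}, the continuation leaves the energy unchanged. This trajectory differs from $e_{\mathcal I}$ by an element of the range of $\Pi_{\mathcal I}$, so
\begin{align}\label{eq:res}
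\|r_{\mathcal I}\|_J^2\le25n|\mathcal I| .
\end{align}
If $\mathcal I$ has first half $\mathcal I'$ and second half $\mathcal I''$, then $\Pi_{\mathcal I''}e_{\mathcal I'}=0$ and $\Pi_{\mathcal I'}e_{\mathcal I''}=\Pi_{\mathcal I'}r_{\mathcal I''}$. Therefore
\begin{align*}
\Pi_{\mathcal I}e_{\mathcal I}=\Pi_{\mathcal I'}e_{\mathcal I'}+\Pi_{\mathcal I''}e_{\mathcal I''}+\Pi_{\mathcal I'}r_{\mathcal I''}.
\end{align*}
Iterate this identity from $\mathcal I=\mathbb Z_{[0,\ell-1]}$ down to singletons, for which $\Pi_{\{s\}}e_s=0$. On each of the $\mu$ levels, the terms $\Pi_{\mathcal I'}r_{\mathcal I''}$ are mutually orthogonal, and their sum has norm at most $5\sqrt{n\ell}$ by \eqref{eq:res}. Adding $r_{\mathcal I}$ gives $\|e_{\mathcal I}\|_J\le5(1+\mu)\sqrt{n\ell}$. The vector in the statement is the final state of $e_{\mathcal I}$.
\end{proof}

\begin{Theorem}[One gain for all disturbance sets]\label{Thm:design}
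Let Assumptions \ref{As:main} and \ref{As:rho} hold with $\tau=2^\nu$. For every $\W$ that admits an RCI set with recovery time $\tau$,
\begin{align*}
\gamma(K_\tau)\le\Gamma:=20\sqrt n\,(1+\nu)^{3/2}.
\end{align*}
In particular, $\gamma(K_\tau)\le\Gamma\gamma(\Phi)$ for every $\W$ as in Assumption \ref{As:main} and every response $\Phi$ that settles in $\tau$ steps.
\end{Theorem}
\begin{proof}
Fix a row $i$ and put $\kappa=5(1+\nu)\sqrt n$. Recall that $\Phi_j^{K_\tau}=\rho^j(I;K_\tau)\hat A^j$. For $s\ge0$ and a power of two $\ell\le\tau$, Proposition \ref{Prop:dyadic} gives
\begin{align*}
t_{s+\ell,i}-t_{s,i}&\le\rho^s\max_{w_k\in\W}\ c_i^\top(I;K_\tau)\hat A^s\textstyle\sum_{k<\ell}\hat A^kw_k\\
&\le\rho^s\alpha_s\kappa\sqrt\ell .
\end{align*}
Divide the time axis into $\{0\}$, the intervals $[2^l,2^{l+1})$ for $0\le l<\nu$, and the intervals $[j\tau,(j+1)\tau)$ for $j\ge1$. Proposition \ref{Prop:KKT}(c) implies $\alpha_0\le1$, $\sum_l2^l\alpha_{2^l}^2\le2$ and $\tau\alpha_{j\tau}^2\le1$. Using the Cauchy--Schwarz inequality for the second group,
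\begin{align*}
\lim_{k\to\infty}t_{k,i}\le\kappa\Big(1+\sqrt{2\nu}+\sum_{j\ge1}2^{-j/2}\Big)\le4\kappa\sqrt{1+\nu}=\Gamma .
\end{align*}

For the last claim, rescale $\W$ so that $\gamma(\Phi)=1$. By \eqref{eq:tube}, the set of states $\sum_jX_jw_j$ with $w_j\in\W$ is RCI under the input $\sum_jU_jw_j$. The disturbance-free trajectory $y_k=\sum_j\Phi_{j+k}w_j$ lies in $\Y$ and vanishes for $k\ge\tau$, so this set has recovery time $\tau$.
\end{proof}

\subsection{Receding horizon control}
Let $t_{k,i}$ be the tightenings \eqref{eq:tight} of $K_\tau$. As in \cite{Chisci}, define the terminal set
\begin{align*}
\mathcal X_T=\{x\mid|c_i^\top\Phi_j^{K_\tau}x|\le1-t_{N+j,i}\ \text{for all } i \text{ and } j\ge0\}.
\end{align*}
If $\gamma(K_\tau)<1$, all but finitely many of these inequalities are redundant. The online problem minimizes a nominal cost subject to
\begin{subequations}\label{eq:online}
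\begin{align}
&\hat x_0=x_k,\quad\hat x_{j+1}=A\hat x_j+B\hat u_j,\quad\hat x_N\in\mathcal X_T,\\
&|c_i^\top\hat y_j|\le1-t_{j,i},\quad i\in\mathbb Z_{[1,p]},\ j\in\mathbb Z_{[0,N-1]}.
\end{align}
\end{subequations}
Algorithm \ref{alg} lists the steps of the design.

\begin{algorithm}[t]
\caption{Tube MPC with a log-determinant gain}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Offline:}
\State Choose $\tau=2^\nu$, solve \eqref{eq:SDP} and form $K_\tau$
\State Evaluate the tightenings \eqref{eq:tight} and the set $\mathcal X_T$
\Statex \textbf{Online:}
\State Minimize the nominal cost subject to \eqref{eq:online}
\State Apply $u_k=\hat u_0$
\end{algorithmic}
\end{algorithm}

\subsection{Closed-loop properties}
\begin{Proposition}[Feasible set]
Let Assumptions \ref{As:main} and \ref{As:rho} hold and let $\theta\in(0,1)$. Suppose that $(\Gamma/\theta)\W$ admits an RCI set $\mathcal S$ with recovery time $\tau$, and that $N\ge\tau\lceil1+\log_4(n\tau)\rceil$. Then \eqref{eq:online} is feasible on $(1-\theta)\mathcal R_\tau\supseteq(1-\theta)\mathcal S$. From any feasible state, the closed loop remains feasible and satisfies $y_k\in\Y$ for all disturbances in $\W$.
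\end{Proposition}
\begin{proof}
By Theorem \ref{Thm:design} and homogeneity, all tightenings are at most $\theta$. Proposition \ref{Prop:KKT}(c) gives $|c_i^\top\Phi_j^{K_\tau}x|\le\|x\|_P$, so $\mathcal X_T$ contains every $x$ with $\|x\|_P\le1-\theta$. A trajectory as in Definition \ref{Def:rec} has $x_N\in2^{-\lfloor N/\tau\rfloor}\mathcal R_\tau$, and hence $\|x_N\|_P\le1$ by Proposition \ref{Prop:KKT}(b). Multiplied by $1-\theta$, this trajectory satisfies \eqref{eq:online}.

The remaining claims follow from the usual shifting argument \cite{Chisci,Parsi}. A plan is feasible exactly when its continuation under $K_\tau$ satisfies $|c_i^\top\hat y_j|\le1-t_{j,i}$ for all $j\ge0$. After a disturbance $w\in\W$, the plan $\hat y_{j+1}+\Phi_j^{K_\tau}w$ starts at the new state and has the same property, by \eqref{eq:tight}. Finally, $y_k=\hat y_0\in\Y$.
\end{proof}

\section{WORST-CASE EXAMPLES}
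Two families of systems are constructed to show that the powers of $n$ in the preceding bounds cannot be lowered. Complex coordinates are used for brevity. Each one represents two real coordinates, and $K$ ranges over all real gains. The imaginary unit is $\mathrm i$.

\subsection{Slowly decaying cascades}
Let $m\ge1$ and $d=\lceil\log_2m\rceil+5$. For $b\in\mathbb Z_{[1,m]}$, put
\begin{align*}
\epsilon_b=2^{-2d-b},\qquad a_b=(1-\epsilon_b)e^{\mathrm i\pi b/(m+1)}.
\end{align*}
System 1 consists of $m$ cascades with complex states $z_{b,0},\dots,z_{b,d}$, complex inputs $u_{b,1},\dots,u_{b,d}$ and dynamics
\begin{subequations}\label{eq:chain}
\begin{align}
z_{b,0}^+&=a_bz_{b,0}+w_{b,0},\\
z_{b,l}^+&=a_bz_{b,l}+\tfrac{\epsilon_b}2z_{b,l-1}+u_{b,l}+w_{b,l},\quad l\ge1.
\end{align}
\end{subequations}
It is stable and has $n=2m(d+1)$ real states. Let $\|\cdot\|_1$ denote the $\ell_1$ norm of the real coordinates, and $|\cdot|_1$ the sum of the moduli of the complex ones. Thus $|z|_1\le\|z\|_1\le\sqrt2|z|_1$. The disturbance set is $\W=\{w\mid\|w\|_1\le1\}$, and the constraints are
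\begin{align*}
\|u\|_1\le2,\qquad|\operatorname{Re}z_{b,l}|,\ |\operatorname{Im}z_{b,l}|\le2^{1-l}/\epsilon_b .
\end{align*}

A disturbance feedback can cancel at once whatever enters the actuated stages, and leave the flow from stage $0$ alone. A static gain must instead retain a closed-loop eigenvector for every pole $a_b$. Unless that eigenvector overloads the last stage, it uses the input for about $1/\epsilon_b$ steps. These time scales differ, so the $m$ contributions to the input tightening add up.

\begin{Theorem}[Nearly linear price]\label{Thm:chain}
System 1 has a response with $U_j=0$ for $j\ge1$ and $\gamma(\Phi)\le1$, whereas $\gs\ge m/87$. Consequently, over all systems that satisfy Assumption \ref{As:main} and have at most $n$ states,
\begin{align*}
\frac1{87}\Big\lfloor\frac n{2\log_2n+14}\Big\rfloor\le\sup\frac{\gs}{\gd}\le2n .
\end{align*}
\end{Theorem}
\begin{proof}
\emph{Disturbance feedback.} Write $w=w'+w''$, where $w'$ contains the stages $l=0$ and $w''$ the others. The vector $Aw''$ lies in the actuated stages, so one can take $U_0w=-Aw''$ and $U_j=0$ for $j\ge1$. For $w\in\W$, it holds that $|U_0w|_1\le|w|_1\le1$, so the input tightening is within its bound. Moreover, $X_jw=A^jw'$ for $j\ge1$. The accumulated effect of the disturbances on $z_{b,l}$ has modulus at most
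\begin{align*}
1+\sum_{j\ge l}\binom jl(1-\epsilon_b)^{j-l}\Big(\frac{\epsilon_b}2\Big)^l=1+\frac{2^{-l}}{\epsilon_b}\le\frac{2^{1-l}}{\epsilon_b}.
\end{align*}
Hence $\gamma(\Phi)\le1$.

\emph{Modes of a static gain.} Let $K$ be stabilizing and $\gamma=\gamma(K)$. It can be assumed that $\gamma\le m$. Fix $b$. Because $z_{b,0}$ is not affected by the input or by other states, $a_b$ is an eigenvalue of the real matrix $A_K$. Let $\xi$ be a corresponding eigenvector. For $s\in\mathbb C$, let $y(s)=(I;K)\operatorname{Re}(s\xi)$. The disturbance-free closed loop maps $y(s)$ to $y(a_bs)$. Since $y(s)$ is real linear in $s$, its complex state and input coordinates have the form
\begin{align*}
z(s)=vs+v'\bar s,\qquad u(s)=qs+q'\bar s .
\end{align*}
Scale $\xi$ so that $|v|_1+|v'|_1=\frac12$. Comparing the coefficients of $s$ and $\bar s$ in \eqref{eq:chain} gives, for each cascade $c$ and stage $l$,
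\begin{subequations}\label{eq:mode}
\begin{align}
(a_b-a_c)v_{c,l}&=\tfrac{\epsilon_c}2v_{c,l-1}+q_{c,l},\label{eq:mode1}\\
(\bar a_b-a_c)v'_{c,l}&=\tfrac{\epsilon_c}2v'_{c,l-1}+q'_{c,l},
\end{align}
\end{subequations}
where the right sides are zero for $l=0$.

For $|s|=1$, the state $z(s)$ lies in $\W$. Choosing the initial phase appropriately shows that
\begin{align}\label{eq:orbit}
(1-\epsilon_b)^jy(s)\in\Phi_j^K\W\quad\text{for all } j\ge0,\ |s|=1.
\end{align}
Summing over $j$ and using \eqref{eq:tube} gives $y(s)\in\epsilon_b\gamma\Y$. The coefficients of $s$ and $\bar s$ are recovered by multiplying by $\bar s$ or $s$ and averaging over the unit circle. Therefore
\begin{align}\label{eq:small}
|q|_1,\ |q'|_1\le2\gamma\epsilon_b,\qquad|v_{b,d}|\le\sqrt2\,\gamma\,2^{1-d}\le\tfrac18 .
\end{align}

\emph{Each mode uses its own inputs.} The numbers $|a_b-a_c|$ for $c\ne b$, and $|\bar a_b-a_c|$ for all $c$, are at least $\frac2{m+1}-2\epsilon_1$. Since $\epsilon_1\le1/(2048m^2)$, they exceed $\frac1{m+1}+\frac{\epsilon_c}2$. Let $v_b$ and $q_b$ denote the parts of $v$ and $q$ in cascade $b$. Taking moduli in \eqref{eq:mode} and summing over all the other components yields
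\begin{align*}
|v|_1+|v'|_1-|v_b|_1\le(m+1)(|q|_1+|q'|_1)\le\tfrac18,
\end{align*}
where \eqref{eq:small} and $\gamma\le m$ were used. Hence $\sum_{l<d}|v_{b,l}|\ge\frac14$. For $c=b$, \eqref{eq:mode1} reads $q_{b,l}=-\frac{\epsilon_b}2v_{b,l-1}$, and so
\begin{align}\label{eq:own}
|q_b|_1\ge\epsilon_b/8 .
\end{align}

\emph{The contributions add up.} Mark the objects belonging to $a_b$ with a superscript $b$. The intervals $\mathcal I_b=[1/(2\epsilon_b),1/\epsilon_b)$ are disjoint, and
\begin{align*}
\beta_b:=\textstyle\sum_{j\in\mathcal I_b}(1-\epsilon_b)^j\ge1/(2e\,\epsilon_b).
\end{align*}
Let $s_1,\dots,s_m$ be independent and uniform on the unit circle. Use \eqref{eq:orbit} with mode $b$ and phase $s_b$ for $j\in\mathcal I_b$, and zero disturbances for all other $j$. By \eqref{eq:tube}, the input $\tilde u=\sum_b\beta_bu^b(s_b)$ satisfies $|\tilde u|_1\le2\gamma$. On the other hand, $\mathbb E[\bar s_b\tilde u_{b,l}]=\beta_bq^b_{b,l}$. With \eqref{eq:own},
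\begin{align*}
2\gamma\ge\mathbb E|\tilde u|_1\ge\textstyle\sum_b\beta_b|q^b_b|_1\ge m/(16e).
\end{align*}
Thus $\gamma\ge m/(32e)\ge m/87$.

Finally, if $m=\lfloor n/(2\log_2n+14)\rfloor\ge1$, then System 1 has at most $n$ states. The upper bound is \eqref{eq:2n}.
\end{proof}

\begin{Remark}
The gap persists for controllable plants. Add inputs to the stages $l=0$, with real coordinates bounded by $\delta>0$. Suppose that gains with $\gamma(K)\le m/88$ existed for a sequence $\delta\to0$. They would be bounded, because $\W$ has interior points. A limit gain would not use the new inputs and, by Fatou's lemma, would have level at most $m/88$ for System 1. It would be stabilizing, since all states are constrained. This contradicts Theorem \ref{Thm:chain}, so $\gs\ge m/88$ for small $\delta$.
\end{Remark}

\subsection{Undamped oscillators with one input}
Let $q$ be a prime, $L=q^2+q+1$ and $\omega=e^{2\pi\mathrm i/L}$. By Singer's theorem \cite{Singer}, there is a set $\mathcal D$ of $q+1$ residues modulo $L$ such that each nonzero residue is a difference of two of its elements in exactly one way. The set $\mathcal D+\mathcal D$ has at most $(q+1)(q+2)/2<L$ elements, and $L$ is odd. After a translation of $\mathcal D$, it can thus be assumed that $0\notin\mathcal D+\mathcal D$. System 2 is
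\begin{align*}
z_r^+=\omega^rz_r+u+w,\qquad r\in\mathcal D,
\end{align*}
with real scalars $u$ and $w$, and $|w|\le1$. The constraints are $|u|\le1$ and $|\operatorname{Re}z_r|,|\operatorname{Im}z_r|\le L$. There are $n=2(q+1)$ real states. The eigenvalues $\omega^{\pm r}$ are distinct and every oscillator is driven by $u$, so the system is controllable.

\begin{Theorem}[Polynomial settling time]\label{Thm:osc}
System 2 has a response that settles in $L\le n^2/4$ steps and has $\gamma(\Phi)=1$. Under every stabilizing static gain, the asymptotic tightening of the input constraint is at least $\sqrt{n/2-1}-3$.
\end{Theorem}
\begin{proof}
A unit disturbance produces the state $\mathbf 1$ with all $z_r=1$. Let $U_{L-1}\mathbf 1=-1$ and $U_j\mathbf 1=0$ otherwise, so that the disturbance is cancelled one period later. On a complement of $\mathbf 1$, use deadbeat inputs of length $n\le L$. This response settles in $L$ steps. Its input tightening is $1$, and it tightens each state bound by at most $L$.

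For a stabilizing $K$, let $u_j=KA_K^j\mathbf 1$. The asymptotic input tightening is $S=\sum_j|u_j|$. Since the state tends to zero,
\begin{align}\label{eq:interp}
\textstyle\sum_{j\ge0}\omega^{-r(j+1)}u_j=-1\quad\text{for all } r\in\mathcal D .
\end{align}
By the difference property, $|\sum_{r\in\mathcal D}\omega^{-rk}|^2=q$ unless $L$ divides $k$. Summing \eqref{eq:interp} over $r$ therefore gives
\begin{align}\label{eq:singer}
q+1\le\sqrt q\,S+(q+1)\textstyle\sum_{k\ge1}|u_{kL-1}| .
\end{align}

The last sum is bounded by a shift argument known from Nikolskii-type inequalities for exponential sums \cite{Borwein}. The vectors $(KA_K^jx)_{j=0}^{L-1}$, $x\in\mathbb R^n$, form a space $\mathcal V$ of dimension at most $n$. By Auerbach's lemma, $\mathcal V$ has a basis $(f^a)$ with $\|f^a\|_1=1$ in which every $f\in\mathcal V$ has coefficients of modulus at most $\|f\|_1$. Some index $s\in\mathbb Z_{[0,L-1]}$ satisfies $\sum_a|f^a_s|\le n/L$. Then $|f_s|\le(n/L)\|f\|_1$ for all $f\in\mathcal V$.

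The windows $(u_{kL-1-s+j})_{j=0}^{L-1}$, $k\ge1$, belong to $\mathcal V$ and are disjoint. Hence $\sum_k|u_{kL-1}|\le nS/L$. Since $(q+1)n/L\le3$, \eqref{eq:singer} gives
\begin{align*}
S\ge\frac{q+1}{\sqrt q+3}\ge\sqrt q-3 ,
\end{align*}
which is the claim because $q=n/2-1$.
\end{proof}

\begin{Remark}
Theorem \ref{Thm:osc} shows that the factor $\sqrt n$ in \eqref{eq:sqrt} and in Theorem \ref{Thm:design} is needed, even if the gain is tuned to $\W$. The bound concerns one fixed constraint. It therefore also holds for every convex combination of static tightenings, such as those obtained by fusing tubes. System 1 admits an RCI set with a finite recovery time, because its response decays exponentially. Theorem \ref{Thm:chain} thus shows that some dependence on $\tau$ is also unavoidable in Theorem \ref{Thm:design}.
\end{Remark}

\section{Conclusions and Outlook}
For bounded symmetric constraint and disturbance sets, the worst-case advantage of optimized constraint tightening over the best static tube gain has been shown to be linear in the state dimension, up to a factor $\log n$. For responses that settle within $n^2$ steps it is of order $\sqrt n$, up to a factor $\sqrt{\log n}$. For controllable plants, a single gain computed by convex optimization attains the latter order up to logarithms, without knowledge of the disturbance set. These are worst-case statements about the asymptotic tightening, and the constants have not been optimized. The remaining logarithmic gaps, the exact price for intermediate settling times, and nonsymmetric disturbance sets are left open.

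\end{document}
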